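# Near-Optimal Quadrature for Kernel Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadrature in the frequency domain turns a shift-invariant kernel into a finite feature map. For kernels on $\mathbb R^d$ with $b$-subgaussian spectrum, Dao, De Sa and Ré obtained error $3(eb^2M^2/R)^{R/2}$ on a region of diameter $M$ from about $\binom{d+R}{R}$ features. We show that $4\binom{d+R}{R}$ well-chosen features give error $\sqrt d\,\big(Cb^2M^2/(d+R)\big)^{R/2}$. We then determine the worst-case number of features needed for error $\epsilon$, in every dimension and for every $bM\ge1$, up to polylogarithmic factors and a constant rescaling of $M$. As one consequence, the factor $2^d$ in their sample complexity $O(2^d\epsilon^{-1/\gamma})$ becomes $\exp(\Theta(d^{1-1/(2\gamma)}))$, which is optimal. A randomized polynomial-time algorithm compresses random Fourier features to the accuracy of the new error bound.

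## 1 Introduction

A kernel machine trained on $n$ examples works with an $n\times n$ Gram matrix, which is often too large to store. The usual remedy is a feature map $z:\mathbb R^d\to\mathbb C^D$ with $k(x,y)\approx\langle z(x),z(y)\rangle$, after which the cost of training is governed by $D$. For shift-invariant kernels, Rahimi and Recht [17] build such a map by sampling frequencies. They need $\tilde O(d/\epsilon^2)$ samples for uniform error $\epsilon$ on a bounded region.

Dao, De Sa and Ré [8] replaced sampling with quadrature. Their main theorem [8, Theorem 2] concerns a $b$-subgaussian spectrum and a rule with non-negative weights that is exact up to an even degree $R$. It bounds the error on a region of diameter $M$ by
$$3\left(\frac{eb^2M^2}{R}\right)^{R/2}.\tag{1}$$
Since $\binom{d+R}{R}$ nodes suffice for exactness, this gives $D=O(2^d\epsilon^{-1/\gamma})$ for fixed $\gamma>0$ and $bM$.

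Quadrature gains from cancelling low-degree terms, and sampling gains from averaging. We ask whether a single rule can have both gains, and how few features any rule can use. Our contributions are these.

- In Section 3.1, we multiply (1) by the Monte Carlo factor $\sqrt{d/D}$, at the price of a larger absolute constant in the base. The rule remains exact and its weights remain non-negative.
- In Section 3.2, we obtain this accuracy in polynomial time by reweighting random features.
- In Section 3.3, we prove nearly matching upper and lower bounds on the sample complexity. For example, when $d\approx\log^2(1/\epsilon)$ and $bM=1$, both (1) and random features give $\epsilon^{-2+o(1)}$, while the true answer is $\epsilon^{-1+o(1)}$.
- In Section 4, we carry the improvement over to sparse ANOVA kernels.

## 2 Related Work

Sriperumbudur and Szabó [19] sharpened the uniform error bound for random features. Work after [8] has studied tensor Gauss–Hermite rules [7, 15], spherical-radial rules [5] and quasi-Monte Carlo features [11]. Agrawal et al. [1] compress random features with respect to a given dataset. To our knowledge, in high dimension the best uniform bound for the whole subgaussian class has remained the smaller of (1) and the Monte Carlo bound. A parallel literature bounds quadrature error over the unit ball of a reproducing kernel Hilbert space, with signed weights [2] and with positive weights [10, 16].

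The idea of treating a main term exactly and sampling the remainder goes back at least to Makovoz [14]. The closest use of it is by Chen et al. [6], for streaming attention. They store low moments alongside a coreset for the Taylor tail. This takes space $\epsilon^{-(1-1/a)+o(1)}$ in dimension $\log^a(1/\epsilon)$, and they prove a matching lower bound for $a>2$. Our formula (3) has the same shape as their trade-off. Their object is a data structure for bounded points with a guarantee for each query, whereas we need one positive measure that is accurate at all arguments.

Our rounding step is a potential-function form of Bansal's sub-isotropic rounding [3]. It combines a lemma of Bansal and Garg [4] with concave pessimistic estimators, as in Harvey and Olver [9]. Our lower bound uses the classical Hermite diagonalization of the Gaussian kernel [22]. Hermite perturbations of a Gaussian also appear in lower bounds for mixtures [12]. We use matrix-valued perturbations to capture the correct power of $d$.

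## 3 Kernels and Quadrature

We consider real kernels $k(x,y)=k(x-y)$ of the form
$$k(u)=\int e^{\mathrm i u^\top\omega}\,d\Lambda(\omega),$$
where the *spectrum* $\Lambda$ is a symmetric probability measure on $\mathbb R^d$. The spectrum is *$b$-subgaussian* if $\int e^{t^\top\omega}d\Lambda\le e^{b^2\|t\|^2/2}$ for all $t$.

A *rule* consists of nodes $\omega_1,\dots,\omega_D$ and weights $a_i\ge0$. It gives the features $z_i(x)=\sqrt{a_i}\,e^{\mathrm i\omega_i^\top x}$ and the approximation $\tilde k(u)=\sum_i a_ie^{\mathrm i\omega_i^\top u}$. Its *maximum error* is $\sup_{\|u\|\le M}|k(u)-\tilde k(u)|$.

**Definition 1.** The *optimal sample complexity* $D^*(\epsilon)$ is the least $D$ such that every kernel on $\mathbb R^d$ with $b$-subgaussian spectrum has a rule with at most $D$ nodes and maximum error at most $\epsilon$.

By rescaling, $D^*$ depends on $b$ and $M$ only through $bM$. We write $N_R=\binom{d+R}{R}$ for the dimension of the space of polynomials of degree at most $R$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Proofs are deferred to the appendices.

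### 3.1 Polynomially-Exact Rules

The bound (1) holds for every exact rule, so it cannot use any cancellation among the nodes in the Taylor remainder. Four times as many nodes leave enough freedom to arrange such cancellation.

**Theorem 1.** *Let $k$ have a $b$-subgaussian spectrum, and let $R\ge2$ and $D\ge4N_R$ be integers. There is a rule with at most $D$ nodes, exact for all polynomials of degree at most $R$, such that*
$$|k(u)-\tilde k(u)|\le\sqrt{\frac dD}\left(\frac{Cb^2\|u\|^2}{R}\right)^{R/2}\qquad\text{for all }u\in\mathbb R^d.\tag{2}$$
*In particular, for $D=4N_R$ its maximum error is at most*
$$\sqrt d\left(\frac{Cb^2M^2}{d+R}\right)^{R/2}.$$

For even $R$ this rule also satisfies (1), so its guarantee is never worse. For fixed $R$, the new bound is smaller by a factor of order $d^{(R-1)/2}$.

### 3.2 Reweighted Random Features

The rule in Theorem 1 comes from minimizing a potential with exponentially many terms. A random walk can keep this potential small without evaluating it.

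**Theorem 2.** *In the setting of Theorem 1, let $\hat k_n$ be the random Fourier estimate built from $n\ge D$ independent frequencies. A randomized algorithm using $\mathrm{poly}(n)$ arithmetic operations selects at most $D$ of these frequencies and gives them non-negative weights. With probability at least $0.9$, the result satisfies*
$$|\hat k_n(u)-\tilde k(u)|\le\sqrt{\frac dD}\left(\frac{Cb^2\|u\|^2}{R}\right)^{R/2}+\frac1n\qquad\text{for all }u\in\mathbb R^d.$$

Since $n=\tilde O(d/\epsilon^2)$ makes $\hat k_n$ accurate to $\epsilon$, this is a polynomial-time construction. It needs only samples from $\Lambda$.

### 3.3 Optimal Sample Complexity

For $r>0$ and integers $R\ge0$, define
$$\tau_R(r)=\begin{cases}(1+R/r^2)^{-R/2}&\text{if }R\ge r\min(r,\sqrt d),\\ 1&\text{otherwise,}\end{cases}$$
and
$$F(\epsilon,r)=\min_{R\ge0}\left\{N_R+\frac{d\,\tau_R(r)^2}{\epsilon^2}\right\}.\tag{3}$$
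The first term pays for exactness up to degree $R$, and the second pays for averaging the remainder. The choice $R=0$ corresponds to random features.

**Theorem 3.** *Let $d\ge1$, $bM\ge1$ and $0<\epsilon\le1/10$, and put $L=\log(dbM/\epsilon)$. Then*
$$L^{-C}\,F(\epsilon,\,bM/64)\;\le\;D^*(\epsilon)\;\le\;CL\,F(\epsilon,\,CbM).$$

The lower bound allows arbitrary nodes and does not assume exactness. It is uninformative when $F$ is itself polylogarithmic, as happens for fixed $d$ and $bM$. When $d$ grows, it yields sharp exponents.

**Corollary 1.** *Fix $\gamma>1/2$ and $bM\ge1$. As $d\to\infty$,*
$$\sup_{0<\epsilon\le1/10}\epsilon^{1/\gamma}D^*(\epsilon)=\exp\left(\Theta\big(d^{\,1-1/(2\gamma)}\big)\right).$$

The bound on this quantity in [8, Corollary 1] is $O(2^d)$. A sharper count of monomials in that argument would give $\exp(O(d^{1-1/(2\gamma+1)}))$, which still has a larger power of $d$.

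**Corollary 2.** *Fix $0\le\beta<1\le\alpha$ and let $\ell=\log(1/\epsilon)\to\infty$. If $d=\ell^{\alpha+o(1)}$ and $1\le b^2M^2=\ell^{\beta+o(1)}$, then*
$$D^*(\epsilon)=\epsilon^{-\frac{2(\alpha-1)}{\alpha-\beta}+o(1)}.$$

In this regime random features give the exponent $2$, and (1) gives $2(\alpha-1)/(1-\beta)$. The optimal exponent is strictly smaller than both whenever $\alpha>1$.

## 4 Sparse ANOVA Kernels

A sparse ANOVA kernel is a sum $k(u)=\sum_{S\in\mathcal S}k_S(u_S)$ of $m$ kernels, each acting on a set $S$ of coordinates. Its *rank* $s$ is the largest size of a set. Its *degree* $\Delta$ is the largest number of sets that share a coordinate. Because (2) scales with $\|u\|$, we can reuse the summation argument of [8, Theorem 4].

**Theorem 4.** *Fix $\gamma>1/2$ and $bM$, and suppose that each $k_S$ has a $b$-subgaussian spectrum. For $\epsilon\le1/10$, there is a rule for $k$ with maximum error at most $\epsilon$ and*
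$$D\le m\exp\left(O\big(s^{1-1/(2\gamma)}\big)\right)(\Delta/\epsilon)^{1/\gamma}.$$

This replaces the factor $2^s$ in [8] by one that is subexponential in the rank.

## 5 Conclusion

One positive quadrature rule can be polynomially exact and also average its remainder at the Monte Carlo rate. Balancing these two effects gives the worst-case sample complexity of subgaussian kernels, up to polylogarithmic factors and a constant in the diameter. Removing these losses remains open, as does making the polynomial-time construction deterministic. Our lower bound concerns Fourier features for the worst kernel in the class, so particular kernels or other kinds of features may do better.

## A Rounding construction

We write $\mu f=\int f\,d\mu$. We use Richter's theorem [18]: given a finite measure on a measurable space and $N$ integrable real functions, some non-negative measure on that space with at most $N$ atoms gives them the same integrals.

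**Lemma 1** (Bansal and Garg [4]). *Let $W\subseteq\mathbb R^n$ be a subspace of dimension at least $n/2$. There is a matrix $U\succeq0$ with trace one and range in $W$ such that $U\preceq2\operatorname{diag}U$.*

*Proof.* Otherwise the minimax theorem gives $Z\succeq0$ with $v^\top Zv>2v^\top(\operatorname{diag}Z)v$ for all unit vectors $v\in W$. After a small perturbation, $Z\succ0$. The positive matrix $(\operatorname{diag}Z)^{-1/2}Z(\operatorname{diag}Z)^{-1/2}$ then has trace $n$ and at least $n/2$ eigenvalues greater than $2$, which is impossible. ∎

**Lemma 2.** *Let $\Lambda$ be a probability measure and let $K>0$. Let $V$ be a space of integrable functions that contains the constants and has dimension at most $N$. Let $\mathcal F$ be a finite family of real functions $f$ with $\Lambda e^f<\infty$, carrying weights $\pi_f>0$ with $\sum\pi_f\le1$. Then there is a probability measure $\mu$ with at most $K+2N-1$ atoms that agrees with $\Lambda$ on $V$ and satisfies*
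$$\mu f\le\Lambda(e^f-1)+\frac2K\log\frac1{\pi_f}\qquad(f\in\mathcal F).$$

*Proof.* By Richter's theorem, applied to a basis of $V$ and the functions $e^f$, we may assume that $\Lambda$ has finite support. Put $\mu_x=K^{-1}\sum_{i=1}^n x_i\delta_{\omega_i}$. Repeating atoms if necessary, write $\Lambda=\mu_{x^0}$ with $x^0\in[0,1]^n$. For $x\in[0,1]^n$, define
$$\Psi_f(x)=e^{-\frac K2\Lambda(e^f-1)}\prod_i\Big(1+x_i\big(e^{f(\omega_i)}-1\big)\Big)^{1/2},\qquad\Phi=\sum_f\pi_f\Psi_f.$$
Since $1+t\le e^t$, we have $\Phi(x^0)\le1$. Since $1+x_i(e^t-1)\ge e^{x_it}$, we also have
$$\mu_xf\le\Lambda(e^f-1)+\frac2K\log\frac{\Phi(x)}{\pi_f}.\tag{4}$$
Let $g=\nabla\log\Psi_f$. Then $g_i$ depends only on $x_i$, and $\partial_ig_i=-2g_i^2$. Hence, for symmetric $U$,
$$\langle U,\nabla^2\Psi_f\rangle=\Psi_f\cdot g^\top(U-2\operatorname{diag}U)\,g.\tag{5}$$

For $\zeta>0$, minimize $\Phi(x)-\zeta\|x\|^2$ over the polytope of those $x\in[0,1]^n$ for which $\mu_x$ agrees with $\Lambda$ on $V$. Suppose that a minimizer has $n'\ge2N$ coordinates in $(0,1)$. The directions supported on these coordinates that preserve the constraints form a space $W$ of dimension at least $n'-N\ge n'/2$. The Hessian of the objective must be positive semidefinite on $W$. But by (5), its inner product with the matrix from Lemma 1 is at most $-2\zeta$, a contradiction.

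So a minimizer has fewer than $2N$ fractional coordinates, and it satisfies $\Phi\le1+\zeta n$. A limit point as $\zeta\to0$ has fewer than $2N$ fractional coordinates and satisfies $\Phi\le1$. Its coordinates sum to $K$, so at most $K$ of them equal one. Now apply (4). ∎

## B Proofs

### B.1 Proof of Theorem 1

Rescale so that $b=1$. For $\|\theta\|\le1$ and $t\ge0$, we have the standard estimates
$$\Lambda(\theta^\top\omega>t)\le e^{-t^2/2},\qquad\Lambda e^{(\theta^\top\omega)^2/4}\le\sqrt2,\qquad\Lambda e^{\|\omega\|^2/4}\le2^{d/2}.\tag{6}$$
The last two follow by averaging the subgaussian inequality over a Gaussian argument. Denote the Taylor remainder by
$$E_u(\omega)=e^{\mathrm iu^\top\omega}-\sum_{l<R}\frac{(\mathrm iu^\top\omega)^l}{l!}.$$
The next lemma controls all of these remainders through finitely many inequalities.

**Lemma 3.** *Let $R\ge2$ and $K\ge N_R$. There are $\mathcal F,\pi$ as in Lemma 2, and an integrable function $w\ge0$, with the following property. If a finitely supported probability measure $\mu$ satisfies*
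$$\mu w\le100\,\Lambda w,\qquad\mu f\le\Lambda(e^f-1)+\frac2K\log\frac{200}{\pi_f}\quad(f\in\mathcal F),\tag{7}$$
*then $|(\mu-\Lambda)E_u|\le\sqrt{d/K}\,(C\|u\|^2/R)^{R/2}$ for all $u$.*

*Proof.* Set
$$T=\lceil6\sqrt{\log K}\rceil,\qquad B^2=4(d+R+\log K),\qquad w=\|\omega\|^R\,\mathbf 1_{\|\omega\|>B}.$$
The function $t^Re^{-t^2/4}$ decreases for $t\ge B$, so (6) gives $\Lambda w\le B^R/K$. Let $\varrho_{\theta,s}(\omega)=(\theta^\top\omega-s)_+$. We will show that
$$\int_0^\infty s^{R-2}\,|(\mu-\Lambda)\varrho_{\theta,s}|\,ds\le(CR)^{R/2}\sqrt{d/K}\qquad(\|\theta\|\le1).\tag{8}$$

*The range $s\le T$.* For each integer $0\le j<T$, give $\{\|\theta\|\le1\}\times[j,j+1]$ the metric $\max(\|\theta-\theta'\|,|s-s'|)$. Take $2^{-l}$-nets $\mathcal N_l$ of this set, with $|\mathcal N_l|\le(3\cdot2^l)^{d+1}$ and $\mathcal N_0=\{(0,j)\}$. Note that $\varrho_{0,j}=0$.

By (7), $(\mu+\Lambda)\|\omega\|\le2B+101B^R$. We can therefore fix $l_0$, independently of $\mu$, so that moving $(\theta,s)$ to a nearest point of $\mathcal N_{l_0}$ changes $(\mu-\Lambda)\varrho_{\theta,s}$ by at most $1/K$.

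For $1\le l\le l_0$ and $z\in\mathcal N_l$, choose a nearest $z'\in\mathcal N_{l-1}$ and put $h=2^{l-1}(\varrho_z-\varrho_{z'})$. Then $|h|\le|\xi^\top\omega|+1$ for some $\|\xi\|\le1$, and $\Lambda(h\ne0)\le2e^{-j^2/2}$. Cauchy–Schwarz gives $\Lambda(h^2e^{|h|})\le Ce^{-j^2/4}$.

Let $\lambda=\min(1,e^{j^2/8}\sqrt{d/K})$. Place both $\lambda h$ and $-\lambda h$ in $\mathcal F$, each with weight $2^{-j-l-3}/|\mathcal N_l|$. These weights sum to at most $1/2$. From (7) and $e^t-1-t\le t^2e^{|t|}$,
$$|(\mu-\Lambda)h|\le C\lambda e^{-j^2/4}+\frac{C(j+1)ld}{\lambda K}\le C(j+1)\,l\left(e^{-j^2/8}\sqrt{\frac dK}+\frac dK\right).$$
Sum these bounds along a chain from $\mathcal N_{l_0}$ to $\mathcal N_0$, with the factors $2^{1-l}$, and then integrate in $s$. The part of (8) over $[0,T]$ is at most
$$C\sqrt{\frac dK}\sum_{j\ge0}(j+1)^{R-1}e^{-j^2/8}+CT^R\frac dK\le(CR)^{R/2}\sqrt{\frac dK}.$$
For the second term we used $T^R\le(CR)^{R/2}K^{1/4}$ and $K\ge N_2\ge d^2/2$.

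*The range $s>T$.* Take a $1/2$-net $\mathcal N$ of the unit ball with $|\mathcal N|\le5^d$. For each $\theta\in\mathcal N$, place $f=\varrho_{\theta,T/2}^2/8$ in $\mathcal F$ with weight $1/(2|\mathcal N|)$. By (6),
$$\Lambda f\le\Lambda(e^f-1)\le\sqrt2\,e^{-T^2/32}\le2/K,$$
so (7) gives $(\mu+\Lambda)f\le Cd/K$. The unit ball lies in the convex hull of $2\mathcal N$, the map $\theta\mapsto\varrho_{\theta,T}^2$ is convex, and $\varrho_{2\theta,T}^2=32f$. Therefore $(\mu+\Lambda)\varrho_{\theta,T}^2\le Cd/K$ for all $\|\theta\|\le1$. Pointwise in $\omega$,
$$\int_T^\infty s^{R-2}\varrho_{\theta,s}\,ds\le B^{R-2}\varrho_{\theta,T}^2+w.$$
As $d\le B^2$, this range contributes at most $CB^R/K$. Both $(d+R)^R$ and $(\log K)^R$ are at most $R^RK$, so $B^R\le(8R)^{R/2}\sqrt K$. This proves (8).

*The remainder.* Write $u=\|u\|\theta$ and $E_u(\omega)=G(\theta^\top\omega)$. Then $G(0)=G'(0)=0$ and $|G''(s)|\le\|u\|^R|s|^{R-2}/(R-2)!$. Moreover,
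$$E_u=\int_0^\infty\big(G''(s)\,\varrho_{\theta,s}+G''(-s)\,\varrho_{-\theta,s}\big)\,ds.$$
The lemma follows from (8) and $(R-2)!\ge(R/e)^R/R^2$. ∎

*Proof of Theorem 1.* Take $K=D/4$, and take $\mathcal F,\pi,w$ from Lemma 3. Apply Lemma 2 with $V$ spanned by $w$ and the polynomials of degree at most $R$. The resulting measure $\mu$ satisfies (7) and has at most $K+2N_R+1\le D$ atoms. Exactness gives $\tilde k(u)-k(u)=(\mu-\Lambda)E_u$, which proves (2). The last claim follows from $N_R\ge((d+R)/R)^R$. ∎

### B.2 Proof of Theorem 2

We run a version of the walk in [3]. Let $K=D/4$, $\eta=n^{-2}$ and $\delta=cn^{-9}$. Define $\mu_x$ on the sampled frequencies, and start at $x^0=(K/n,\dots,K/n)$. Call a coordinate *free* if it lies in $[\eta,1-\eta]$. While at least $2N_R$ coordinates are free, and for at most $\lceil100K/\delta^2\rceil$ steps, do the following.

1. Let $W$ be the space of directions supported on the free coordinates that preserve all moments of $\mu_x$ of degree at most $R$.
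2. Find $U\succeq0$ with trace one, range in $W$, and $U\preceq2\operatorname{diag}U+\delta I$. By Lemma 1, this amounts to solving a feasible semidefinite program to accuracy $\delta$.
3. Choose a unit eigenvector $v$ of $U$ with probability equal to its eigenvalue. Move to $x\pm\delta v$ with a uniformly random sign.

Finally, discard the nodes with $x_i<\eta$. The whole procedure takes $\mathrm{poly}(n)$ operations.

Each step raises $\|x\|^2$ by $\delta^2$ in expectation, and $\|x\|^2\le K$ always. So the step limit is reached with probability at most $0.01$. If it is not reached, at most $2N_R+K/(1-\eta)\le D$ nodes remain. Discarding changes the kernel by at most $n\eta/K\le1/n$.

For the analysis, take $\mathcal F,\pi,w$ from Lemma 3, and define $\Psi_f$ and $\Phi$ by the formulas in Lemma 2. Independence of the frequencies gives $\mathbf E\,\Psi_f(x^0)^2\le1$, so $\mathbf E\,\Phi(x^0)\le1$.

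All coordinates stay in $[\eta/2,1-\eta/2]$, where $|\partial_i\log\Psi_f|\le1/\eta$. Thus $\Psi_f$ changes by at most a constant factor during a step, and its third derivative in a unit direction is at most $C(\sqrt n/\eta)^3\Psi_f$ in absolute value. By Taylor's theorem and (5), one step multiplies $\mathbf E\,\Psi_f$ by at most $1+C\delta^3n^{15/2}$. For small $c$, the product of these factors over all steps is at most $2$.

At both the start and the end of the walk, we therefore have $\mathbf E\,\Phi\le2$. We also have $\mathbf E\,\mu_xw=\Lambda w$, since the walk is a martingale. By Markov's inequality, both measures satisfy (7) except with probability $0.04$. They have the same moments up to degree $R$, so Lemma 3 and the triangle inequality finish the proof. ∎

### B.3 Proof of Theorem 3: upper bound

Take $b=1$. We first record the argument of [17] in the form that we need.

*If $\Lambda'$ is the restriction of $\Lambda$ to a set of mass $p$, then $n=\lceil CdLp^2/\epsilon^2\rceil$ nodes approximate its Fourier transform within $\epsilon/2$ on $\|u\|\le M$.*

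For $p>0$, sample $n$ nodes from $\Lambda'/p$ and give each the weight $p/n$. Since $\Lambda\|\omega\|\le\sqrt d$, the error is $4\sqrt d$-Lipschitz with probability at least $1/2$. An $\epsilon/(16\sqrt d)$-net of the ball has at most $e^{CdL}$ points. By Hoeffding's inequality, the error is at most $\epsilon/4$ on the whole net with probability greater than $1/2$. This proves the statement.

Now let $r=C_1M$ for a large constant $C_1$. Write $\tau_R=\tau_R(r)$ and $F=F(\epsilon,r)$, and let $R$ attain the minimum in (3). There are three cases.

*Case $R<r\min(r,\sqrt d)$.* Here $F\ge d/\epsilon^2$, and we sample with $p=1$.

*Case $R\ge r^2$.* Here $\tau_R\ge(r^2/(2R))^{R/2}$. For large $C_1$, Theorem 1 with $D=\lceil4F\rceil$ gives error at most $\sqrt{d/D}\,\tau_R\le\epsilon$.

*Case $r\sqrt d\le R<r^2$.* Here $R\ge d$, and
$$\max\big(2^{-R},e^{-R^2/r^2}\big)\le\tau_R^2\le2^{-R^2/r^2}\le1/2.$$
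In particular $\tau_{2R}^2\le\tau_R^4\le\tau_R^2/2$. Comparing $R$ with $2R$ in (3) gives $\tau_R^2/\epsilon^2\le2N_{2R}\le2\cdot8^R$. Hence $\epsilon\ge4^{-R}/2$.

Split $\Lambda$ at radius $B=4R/r\ge4\sqrt d$. By (6), the outer part has mass $p\le e^{-B^2/8}\le\tau_R$, so sampling handles it with $CLF$ nodes. For the inner part, Richter's theorem gives $N_R$ nodes of norm at most $B$ that match its moments up to degree $R$. For large $C_1$, their error is at most
$$2(MB)^R/R!\le2(4e/C_1)^R\le\epsilon/2.\qquad∎$$

### B.4 Proof of Theorem 3: lower bound

Now rescale so that $b=2$ and $M\ge1/2$, and write $D=D^*(\epsilon)$. We compare the number of kernels that $D$ nodes can describe with the size of a separated family. Since $L>2$, absolute constants can be absorbed into powers of $L$.

**Lemma 4.** *The kernels with $2$-subgaussian spectrum can be partitioned into at most $e^{CdDL}$ classes with the following property. For $k,k'$ in the same class and $\|u\|\le M/4$,*
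$$|k(u)-k'(u)|+\|\nabla^2k(u)-\nabla^2k'(u)\|_{\rm op}\le CL^4\epsilon.$$

*Proof.* Each $k$ is $2$-Lipschitz and has a rule with $D$ nodes and maximum error at most $\epsilon$. Evaluating at $u=0$ shows that $\sum a_i\le2$.

Average $\tilde k$ over shifts in $[-\eta,\eta]^d$, where $\eta=\epsilon/\sqrt d$. The result is within $3\epsilon$ of $k$ on $\|u\|\le M/2$. Averaging multiplies $a_i$ by $\prod_l\sin(\eta\omega_{il})/(\eta\omega_{il})$. We make three further changes, each costing at most $2\epsilon$:

- delete the nodes with $\|\omega_i\|_\infty>\sqrt d/\epsilon^2$;
- round the coordinates of the other nodes to multiples of $\epsilon/(M\sqrt d)$;
- round the weights to multiples of $\epsilon/D$.

Since $D\le CdL/\epsilon^2$ by sampling, there are at most $e^{CdDL}$ possible outcomes. Classify kernels by their outcome. Two kernels in one class differ by at most $18\epsilon$ on $\|u\|\le M/2$.

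For $\|u\|\le M/4$ and a unit vector $v$, let $f(t)=(k-k')(u+tv)$. Then $|f|\le18\epsilon$ on $[-1/8,1/8]$. Subgaussian moment bounds give $|f^{(p)}|\le(Cp)^{p/2}$, so the Taylor polynomial of $f$ of degree $\lceil CL\rceil$ is within $\epsilon$ of $f$ on this interval. Two applications of Markov's inequality for polynomial derivatives give $|f''(0)|\le CL^4\epsilon$. ∎

We next set up an orthonormal system. Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^n$, and write $\hat H(u)=\int H(z)e^{\mathrm iu^\top z}d\Gamma(z)$. Let $h_p$ be the orthonormal Hermite functions on $\mathbb R$. They satisfy $(y^2-\partial_y^2)h_p=(2p+1)h_p$, as well as Mehler's formula [20]:
$$\sum_{p\ge0}\zeta^ph_p(x)h_p(y)=\frac1{\sqrt{\pi(1-\zeta^2)}}\exp\frac{4\zeta xy-(1+\zeta^2)(x^2+y^2)}{2(1-\zeta^2)}\qquad(|\zeta|<1).$$
For $q\in[0,1)$, put
$$\kappa=\frac{1-q}{1+q},\qquad g(y)=\sqrt{\frac\kappa\pi}\,e^{-\kappa y^2},\qquad\phi_p(z)=\frac{h_p}{\sqrt g}\Big(\frac z{\sqrt{2\kappa}}\Big),\qquad u(y)=\sqrt{\frac{2q}{1-q^2}}\;y.$$
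The $\phi_p$ are orthonormal for the standard Gaussian measure and have the parity of $p$. Mehler's formula with $\zeta=\mathrm i\sqrt q$ gives
$$\sqrt{g(y)}\;\hat\phi_p(u(y))=\mathrm i^p\sqrt{(1-q)q^p}\;h_p(y),\tag{9}$$
where $0^0=1$. In $n$ dimensions we use parameters $q_1,\dots,q_n$. We take tensor products to define $g$, $h_\nu$ and $\phi_\nu$ for multi-indices $\nu$, and we define $u(y)$ coordinatewise.

**Lemma 5.** *Let $\mathcal I$ be a finite set of multi-indices, each satisfying*
$$\prod_l(1-q_l)q_l^{\nu_l}\ge\sigma^2,\qquad\sum_l\frac{2q_l}{1-q_l}(2\nu_l+1)\le\Big(\frac M8\Big)^2.\tag{10}$$
*Then every $H=\sum_{\nu\in\mathcal I}H_\nu\phi_\nu$ with matrix coefficients satisfies*
$$\sup_{\|u\|\le M/4}\|\hat H(u)\|_F^2\ge\tfrac34\sigma^2\sum_\nu\|H_\nu\|_F^2.$$

*Proof.* Let $f(y)=\sqrt{g(y)}\,\hat H(u(y))$. By (9), $f$ is a combination of the $h_\nu$ with $\nu\in\mathcal I$, and $\int\|f\|_F^2\ge\sigma^2\sum\|H_\nu\|_F^2$. As a quadratic form, multiplication by $\|u(y)\|^2$ is at most
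$$\sum_l\frac{2q_l}{1-q_l}\,(y_l^2-\partial_l^2),$$
which is diagonal in the basis $h_\nu$. So $\int\|u(y)\|^2\|f\|_F^2\le(M/8)^2\int\|f\|_F^2$. At least three quarters of $\int\|f\|_F^2$ therefore comes from the set where $\|u(y)\|\le M/4$. The claim follows because $g$ is a probability density. ∎

**Lemma 6.** *Suppose that $n\le d$ and that every $\nu\in\mathcal I$ has even total degree. Suppose also that (10) holds with $\sigma\ge C_2L^4\epsilon$, for a large enough constant $C_2$. Then, with $m=\max(1,d-n)$,*
$$|\mathcal I|\,m^2\le CdDL.$$

*Proof.* Call an even function $H$ from $\mathbb R^n$ to the real symmetric $m\times m$ matrices *admissible* if $\Gamma\|H\|_{\rm op}^2\le1$. We first give each admissible function one of at most $e^{CdDL}$ labels, so that equal labels imply
$$\sup_{\|u\|\le M/4}\|\hat H(u)-\hat H'(u)\|_{\rm op}\le CL^4\epsilon.\tag{11}$$

Any distribution with an even density of $L^2(\Gamma)$-norm at most $2$ is $2$-subgaussian. Indeed, its odd moments vanish, and by Cauchy–Schwarz its $2l$-th moment in a unit direction is at most $2\sqrt{(4l-1)!!}\le4^l(2l-1)!!$.

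If $n=d$, then $H$ is scalar. Let $H_\pm$ be its positive and negative parts, and let $A_\pm=\Gamma(1+H_\pm)\in[1,2]$. Let $k_\pm$ be the kernel with spectrum $(1+H_\pm)\Gamma/A_\pm$. Then $\hat H=A_+k_+-A_-k_-$. Label $H$ by the classes of $k_\pm$ and the integers $\lfloor A_\pm/\epsilon\rfloor$.

If $n<d$, we encode $H$ in a conditional covariance. Let $A=\Gamma(1+\|H\|_{\rm op})\in[1,2]$. Draw $Z$ from $(1+\|H\|_{\rm op})\Gamma/A$, and then draw
$$Y\sim N\left(0,\;I_m+\frac{H(Z)}{1+\|H(Z)\|_{\rm op}}\right).$$
This covariance lies between $0$ and $2I_m$, so $(Z,Y)\in\mathbb R^d$ is symmetric and $2$-subgaussian. Its kernel $k(u,v)$ satisfies
$$\hat H(u)=-A\big(\nabla_v^2k(u,0)+k(u,0)I_m\big).$$
Label $H$ by the class of $k$ and by $\lfloor A/\epsilon\rfloor$. In both cases Lemma 4 gives (11).

Now let $G_\nu$, $\nu\in\mathcal I$, be independent symmetric $m\times m$ matrices of random signs. Together they contain $J=|\mathcal I|m(m+1)/2$ independent signs. The norm bound for symmetric matrices with independent subgaussian entries [21, Corollary 4.4.8] gives
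$$\mathbf E\,\Big\|\sum_\nu G_\nu\phi_\nu(z)\Big\|_{\rm op}^2\le Cm\sum_\nu\phi_\nu(z)^2.$$
For a suitable constant $C_3$, the function $H_G=(C_3|\mathcal I|m)^{-1/2}\sum G_\nu\phi_\nu$ is therefore admissible with probability at least $1/2$.

Suppose that $G$ and $G'$ differ in more than $J/4$ signs. The squared Frobenius norms of the coefficients of $H_G-H_{G'}$ then sum to at least $cm$. By Lemma 5 and $\|\cdot\|_F^2\le m\|\cdot\|_{\rm op}^2$, the left side of (11) is at least $c\sigma$. For large $C_2$, the two functions cannot share a label.

By Hoeffding's inequality, each label thus has probability at most $e^{-J/8}$. Hence $e^{CdDL-J/8}\ge1/2$, which proves the lemma. ∎

*Proof of the lower bound.* Put $r=bM/64$, so that $r\ge1/64$ and $(M/8)^2=16r^2$. Write $\tau_R=\tau_R(r)$ and $F=F(\epsilon,r)$. Let $X=F/(dL^a)$, where $a$ is a large absolute constant.

We always have $D\ge d$. With fewer nodes, some $u$ of norm $1/2$ is orthogonal to all of them, so $\tilde k(u)=\tilde k(0)$. But for $k(u)=e^{-2\|u\|^2}$, the true values differ by $1-e^{-1/2}>2\epsilon$. This settles the case $X<1$.

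For $X\ge1$, let $R$ be the largest even integer with $N_R\le X$. Then
$$X<(d+1)^2N_R,\qquad\tau_R^2\ge\tfrac12\epsilon^2L^aX,\qquad\min(d,R)\le4L.\tag{12}$$
The first inequality follows from $N_{R+2}\le(d+1)^2N_R$. The second follows from (3) and $N_R\le F/2$. The third follows from $2^{\min(d,R)}\le N_R\le F/d\le2/\epsilon^2$.

*The main block.* On $n_1\in[d/2,d]$ coordinates, use all multi-indices of even degree at most $R$. There are at least $\frac12\binom{n_1+R}{R}$ of them, because adding one to the first entry injects the odd indices into the even ones. On these coordinates take
$$q=\frac{tR}{n_1+R},\qquad t=\begin{cases}1&\text{if }R<r\min(r,\sqrt d),\\ r^2/(r^2+R)&\text{otherwise,}\end{cases}$$
so that $t^R=\tau_R^2$. The contribution of this block to the sum in (10) is at most
$$\frac{4q(n_1+R)}{1-q}=\frac{4tR(n_1+R)}{n_1+(1-t)R}\le12r^2.$$
Indeed, for $t=1$ the middle expression equals $4(R+R^2/n_1)$, and otherwise it is at most $4tR/(1-t)=4r^2$.

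For $R\ge1$ and $q_*=R/(n_1+R)$, the binomial estimate [13, Chapter 10, Lemma 7] gives
$$\binom{n_1+R}{R}(1-q_*)^{n_1}q_*^R\ge\big(8\min(n_1,R)\big)^{-1/2}.$$
So the contribution of this block to the product in (10) is at least
$$(1-q)^{n_1}q^R\ge\frac{\tau_R^2}{6\sqrt L\,N_R}.\tag{13}$$
This also holds for $R=0$.

*Case $d\le20L$.* Use only the main block, with $n=n_1=d$. By (12) and (13), Lemma 6 applies once $a$ is large enough. It gives $N_R\le CdDL$. Therefore
$$F=dL^aX\le dL^a(d+1)^2N_R\le L^CD.$$

*Case $d>20L$.* Now $R\le4L$. We add a second block to fill the gap between $N_R$ and $X$. Put
$$m=\Big\lfloor\frac d{8L}\Big\rfloor,\qquad n_2=\Big\lceil\frac{\sqrt{X/N_R}}{16L}\Big\rceil,\qquad n_1=d-m-n_2.$$
Then $m\ge d/(16L)$ and $n_2^2\le X/N_R$. By (12), we also have $n_2\le d/(8L)$. Hence $n_1\ge d(1-1/(4L))$, and
$$\binom{n_1+R}{R}\ge(n_1/d)^RN_R\ge N_R/4.$$

On the $n_2$ new coordinates, use all multi-indices of degree exactly two, with the parameter $q'$ given by $q'/(1-q')=64^{-2}/(n_2+2)$. This adds at most $4r^2$ to the sum in (10), and it multiplies the product by at least $c/n_2^2$.

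Let $\mathcal I$ be the product of the two index sets, in dimension $n=n_1+n_2=d-m$. It has size $|\mathcal I|\ge n_2^2N_R/16\ge cX/L^2$, and it satisfies (10) with
$$\sigma^2=\frac{c\,\tau_R^2}{\sqrt L\,X}\ge c\,\epsilon^2L^{a-1/2}.$$
For large $a$, Lemma 6 gives $Xd^2/L^4\le CdDL$. Thus $F=dL^aX\le L^CD$. ∎

### B.5 Proofs of the corollaries and Theorem 4

*Proof of Corollary 1.* Put $\vartheta=1/(2\gamma)\in(0,1)$. Constants marked with a prime may depend on $\gamma$ and $bM$.

For the upper bound, let $t_R=(Cb^2M^2/R)^R$, with the constant of Theorem 1. Take the least $R\ge2$ with $t_R\le\epsilon^2N_R$. By Theorem 1, $4dN_R$ nodes suffice. If $R=2$, this number is polynomial in $d$. Otherwise $p=R-1$ satisfies $\epsilon^2<t_p/N_p$, and so
$$\epsilon^{2\vartheta}N_R\le(d+1)N_p^{1-\vartheta}t_p^\vartheta\le(d+1)\left(\frac{C'(d+p)^{1-\vartheta}}{p}\right)^p.$$
For $p\le d$, the last power is at most $\exp(2C'd^{1-\vartheta})$. For $p>d$, it is at most $(2C'p^{-\vartheta})^p$, which is bounded uniformly in $p$. This half of the proof does not use $bM\ge1$.

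For the lower bound, take $r=bM/64$, $R=\lfloor c'd^{1-\vartheta}\rfloor$ and $\epsilon^2=\tau_R(r)^2/N_R$. For large $d$ we have $R\ge r^2$ and $\epsilon\le1/10$. The first term in (3) increases with the degree and the second does not, so $F(\epsilon,r)\ge N_R$. For small $c'$,
$$\epsilon^{2\vartheta}F(\epsilon,r)\ge N_R^{1-\vartheta}\tau_R(r)^{2\vartheta}\ge\left(\frac{d^{1-\vartheta}(r^2/2)^\vartheta}{R}\right)^R\ge e^R.$$
Since $L=O(d\log d)$, Theorem 3 gives the claim. ∎

*Proof of Corollary 2.* Let $r$ be any constant multiple of $bM$, and let $R=\lfloor t\ell/\log\ell\rfloor$ for a fixed $t>0$. Then $R\ge r^2$ for large $\ell$, and
$$\log N_R=\big(t(\alpha-1)+o(1)\big)\ell,\qquad\log\frac{d\,\tau_R(r)^2}{\epsilon^2}=\big(2-t(1-\beta)+o(1)\big)\ell.$$
The two coefficients agree at $t=2/(\alpha-\beta)$. Since the two terms in (3) are monotone in opposite directions, their common value determines $\log F$ up to $o(\ell)$. Finally, $L^C=\epsilon^{-o(1)}$, so Theorem 3 applies with no loss in the exponent. ∎

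*Proof of Theorem 4.* For each $k_S$, use the rule from the upper bound in Corollary 1, at accuracy $\epsilon/\Delta$. By (2) and $R\ge2$, its error at $u_S$ is at most $(\epsilon/\Delta)\|u_S\|^2/M^2$ whenever $\|u\|\le M$. Since $\sum_S\|u_S\|^2\le\Delta M^2$, these errors sum to at most $\epsilon$. Adding the node counts of the $m$ rules gives the stated bound. ∎
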